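# WHEN DATA AUGMENTATION MUST INCREASE THE TEST ERROR OF LINEAR CLASSIFIERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In noiseless linear regression, X-regularization uses unlabeled data to fit any correctly labeled augmentation without increasing test error. We determine when any method can do the same in noiseless linear classification. We consider inputs in $\mathbb R^d$, $d\ge3$, whose direction has a density, and methods that know the input distribution and return a possibly random linear classifier fitting the data. A method that never increases a small test error exists if and only if there are two classes and either $d=3$ or the line through the input is distributed as for a centered Gaussian. In every other case, one correct example can force a constant-factor increase, at any large sample size. For two classes and continuous positive densities, we find the optimal factor and show that its worst case is $2-2/(d-1)$. For two classes and symmetric log-concave inputs, we give a variant of X-regularization whose factor at small errors is below $1.12$ in every dimension.

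## 1 INTRODUCTION

Suppose we have an accurate predictor and receive extra training examples with arbitrary inputs and correct labels. Can we fit them without losing accuracy? Anonymous (2019) showed that minimum norm interpolation can fail at this, and found a complete remedy for noiseless linear regression. Their *X-regularized* estimator fits the extra examples while staying as close as possible to the original predictor on unlabeled data. Its test error is never larger, whatever the original interpolant and the true parameter. Raghunathan et al. (2020) proved a corresponding guarantee for robust self-training.

These results suggest that the accuracy lost to consistent augmentation is a defect of the algorithm, which enough unlabeled data can repair. But the motivating experiments measure classification error, and the proofs rely on the squared loss.

We show that for linear classifiers the loss is usually unavoidable. As a simple example, suppose that one of many rare features has a nonzero true weight, and that our classifier ignores them all. An extra example with every rare feature active reveals their total weight, but not which feature carries it. Under the squared loss, spreading this weight evenly is harmless. Under the classification loss, every way of placing it nearly doubles the error on average (Section 3.1).

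Our main result, Theorem 1, is a complete characterization for inputs in $\mathbb R^d$, $d\ge 3$, whose direction has a density. It covers every method that returns a linear classifier fitting the data, including randomized methods with unlimited unlabeled data and computation.

- With two classes and $d\ge4$, augmentation can be made safe exactly when the inputs are elliptical, up to their lengths and signs.
- With two classes and $d=3$, it can always be made safe.
- With three or more classes, it can never be made safe, even for Gaussian inputs.

In the unsafe cases, a single correct example multiplies the error by a constant greater than one for some target, and this persists as the training set grows (Theorem 3). For two classes, we obtain a tradeoff between robustness and accuracy that binds every learner of linear classifiers, although the target is linear, noiseless and perfectly robust.

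We also quantify the loss for two classes. For continuous positive densities, the best possible factor is a projection constant of a norm defined by the inputs *on the decision boundary* (Theorem 2). This suggests running X-regularization with the covariance of those inputs. For symmetric log-concave distributions, the resulting estimator increases a small error by less than 12% (Theorem 4).

## 2 SETTING

**Well-specified linear classification.** A linear classifier with $K\ge2$ classes is a tuple $\theta=(\theta_1,\dots,\theta_K)$ of distinct vectors in $\mathbb R^d$. It predicts $f_\theta(x)=\operatorname{argmax}_k\theta_k^\top x$. We identify classifiers that differ by a common shift or a common positive factor. For $K=2$ we use the single vector $\theta=\theta_1-\theta_2$ and labels $\pm1$. Labels come from a linear target $\theta^\star$, test inputs come from a distribution $P$, and the test error is
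$$R(\theta,\theta^\star)=P\big(f_\theta(x)\ne f_{\theta^\star}(x)\big).$$

**Standing assumptions.** We assume that $d\ge3$ and that $x/\|x\|$ has a density $p$ on the unit sphere $S$. We fix a finite Borel version of $p$ and extend it by $p(tx)=t^{-d}p(x)$ for $t>0$. We assume no continuity or positivity unless stated.

**Update rules.** An example $(x,y)$ is *correct* for $\theta$ if class $y$ has the unique highest score at $x$. We say that $\theta$ *fits* the example if $y$ has the highest score, with ties allowed.

An *update rule* knows $P$. It receives standard examples, a classifier $\hat\theta_{\rm std}$ fitting them, and extra examples. The data are finite and correct for at least one target. The rule returns a possibly random linear classifier $\hat\theta_{\rm aug}$ that fits all the data. As in Theorem 3 of Anonymous (2019), $\hat\theta_{\rm std}$ is otherwise arbitrary.

**Safety.** A rule has *factor* $\kappa\ge1$ at *level* $\epsilon>0$ if
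$$\mathbb E\,R(\hat\theta_{\rm aug},\theta^\star)\le\kappa\,R(\hat\theta_{\rm std},\theta^\star)\tag{1}$$
whenever the data are correct for $\theta^\star$ and $R(\hat\theta_{\rm std},\theta^\star)<\epsilon$. It is *safe* if it has factor $1$ at some level. The *price of augmentation* $\kappa_K(P)$ is the infimum of the factors attainable at some level. Since the level can be arbitrarily small, a rule only has to protect classifiers that are already very accurate.

**Elliptical inputs.** We call $P$ *angularly elliptical* if, for some positive definite $\Sigma$,
$$p(x)+p(-x)\ \propto\ (x^\top\Sigma^{-1}x)^{-d/2}\quad\text{almost everywhere.}\tag{2}$$
Equivalently, the line through $x$ has the same law as under $\mathcal N(0,\Sigma)$. Every centered elliptical distribution with a density qualifies.

## 3 THE UNAVOIDABLE ERROR OF AUGMENTATION

### 3.1 A simple example where one point nearly doubles the error

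Let $m=d-1$ and $x=(s,e_J)$, where $s$ is uniform on $[-1,1]$ and $J$ is an independent uniform index in $\{1,\dots,m\}$. This distribution has no density, but Theorem 2 gives versions that do. The target is one of the vectors $(1,e_j/2)$. The classifier $\hat\theta_{\rm std}=(1,0)$ has error $1/(4m)$ for each of them.

Add the point $x_{\rm ext}=(-1/2,1,\dots,1)$ with label $+1$. It lies on the boundary of every target, and an arbitrarily small shift removes the tie. A classifier $(1,u)$ fits it only if $\sum_iu_i\ge1/2$. Let $\bar u$ be $u$ with its entries clipped to $[-1,1]$, so that $\|\bar u\|_1\ge1/2$. The error averaged over the targets is
$$\frac1m\sum_j\frac{\|\bar u-e_j/2\|_1}{2m}\ \ge\ \frac{\frac12+(1-\frac2m)\|\bar u\|_1}{2m}\ \ge\ \Big(2-\frac2m\Big)\frac1{4m}.$$
A classifier whose first weight is not positive has error at least $1/4$, which is worse.

Under the squared loss, the choice $u_i=1/(2m)$ would have multiplied the error by $1-1/m$. The difference is that classification error here is an $\ell_1$ distance, and in $\ell_1$ every projection onto this constraint expands some vector.

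### 3.2 A complete characterization

**Theorem 1.** *Under the standing assumptions, a safe update rule exists if $K=2$ and either $d=3$ or $P$ is angularly elliptical. In every other case $\kappa_K(P)>1$, and one extra example suffices to force a factor greater than one.*

The proof is in Appendix B. Its main object is the *boundary norm*. For a unit vector $w$, let $S_w=S\cap w^\perp$ and
$$N_w(u)=\int_{S_w}|u^\top y|\,p(y)\,dy,\qquad u\in w^\perp.\tag{3}$$
Near almost every binary classifier $w$, the error between $w+u$ and $w+v$ is $N_w(u-v)$ to first order.

Safety forces every hyperplane of $w^\perp$ to be the range of a projection of norm one. For $d\ge4$, this makes $N_w$ Euclidean, which determines the form of the density on $w^\perp$. We then show that these restrictions fit together only as in (2). With three classes, the local norm is a sum over three pieces of the decision boundary. The pieces are coupled where they meet, and this coupling rules out some projection of norm one for every density.

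The theorem is particularly restrictive for models with an intercept.

**Corollary 1.** *Consider classifiers $\operatorname{sign}(b+v^\top z)$, where $z\in\mathbb R^k$ has a density and $k\ge3$. A safe rule exists if and only if $z$ is multivariate Cauchy. In particular, none exists if $z$ has a finite mean.*

### 3.3 The size of the increase

Let $N$ be a norm on a finite-dimensional space of dimension at least two. For a nonzero linear functional $\phi$, write $u\phi$ for the map $v\mapsto\phi(v)u$, and put
$$\lambda(N,\phi)=\min_{\phi(u)=1}\|I-u\phi\|_{N\to N},\qquad\lambda(N)=\sup_\phi\lambda(N,\phi).$$
Thus $\lambda(N,\phi)$ is the least norm of a projection onto $\ker\phi$.

**Theorem 2.** *Suppose that $p(x)+p(-x)$ is continuous and positive on $S$. Then*
$$\kappa_2(P)=\sup_{w\in S}\lambda(N_w).$$
*The supremum of $\kappa_2(P)$ over such distributions on $\mathbb R^d$ is $2-2/(d-1)$.*

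The lower bound uses one example and the upper bound uses a deterministic rule. So in this setting, many extra examples are no worse than one, and randomization does not help.

The price need not tend to one in high dimension, even for independent features.

**Corollary 2.** *Let the coordinates of $x$ be i.i.d. with a finite mean and a bounded even density that is continuous and positive at zero. If $\mathbb E|x_1+x_2|\ne\sqrt2\,\mathbb E|x_1|$, then $\inf_{d\ge4}\kappa_2(P)>1$.*

This covers uniform and Laplace coordinates. Both results are proved in Appendix C.

### 3.4 Dependence on the number of training examples

Definition (1) asks for a guarantee on every data set. The obstruction remains if we average over an i.i.d. training set and a known prior on the target.

**Theorem 3.** *In each unsafe case of Theorem 1, there are $\kappa>1$ and an example $(x_{\rm ext},y_{\rm ext})$ with the following property. For every sufficiently large $n$, there is a prior on finitely many targets, for all of which the example is correct, such that:*

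*(a) Some learner returns a linear classifier that fits $n$ i.i.d. examples and has expected error $\rho_n=\Theta(1/n)$.*

*(b) Every learner that sees these $n$ examples and returns a linear classifier fitting $(x_{\rm ext},y_{\rm ext})$ has expected error at least $\kappa\rho_n$, even if it knows $P$ and the prior.*

*For $K=2$, the same holds with invariance in place of the labeled example: all targets are invariant under $x\mapsto x+tx_{\rm ext}$ for $t\in\mathbb R$, and the output in (b) must be invariant too.*

In the last version, a linear classifier that is not invariant has zero robust accuracy against these perturbations. Insisting on nonzero robust accuracy therefore costs a factor $\kappa$ in standard error. The absolute cost shrinks with $n$, but the relative cost does not.

## 4 USING UNLABELED DATA TO LIMIT THE INCREASE

In this section $K=2$. Choosing the fitting classifier that disagrees least with $\hat\theta_{\rm std}$ under $P$ gives factor $2$, by the triangle inequality. Theorem 2 shows that no smaller constant works for all distributions and dimensions. We now give two convex programs that do better under assumptions on $P$. If either program fails to produce a nonzero vector, the rule returns any fitting classifier.

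### 4.1 X-regularization for elliptical inputs

Let $\Sigma$ be the matrix in (2). It can be estimated up to scale from unlabeled directions (Tyler, 1987). Define
$$\hat\theta_{\rm aug}=\operatorname*{argmin}_\theta\big\{(\theta-\hat\theta_{\rm std})^\top\Sigma(\theta-\hat\theta_{\rm std}):\ y\,\theta^\top x\ge0\text{ for all examples }(x,y)\big\}.\tag{4}$$

**Proposition 1.** *If $P$ is angularly elliptical, then (4) has factor $1$ at level $1/2$.*

*Proof.* Binary errors are the same as under $\mathcal N(0,\Sigma)$, so $\pi R$ is the angle in the $\Sigma$-inner product. The estimator is the projection of $\hat\theta_{\rm std}$ onto a closed convex cone containing $\theta^\star$. Hence $\langle\hat\theta_{\rm aug},\theta^\star\rangle_\Sigma\ge\langle\hat\theta_{\rm std},\theta^\star\rangle_\Sigma>0$ and $\|\hat\theta_{\rm aug}\|_\Sigma\le\|\hat\theta_{\rm std}\|_\Sigma$. The angle cannot increase. ∎

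### 4.2 Boundary X-regularization

By (3), the error of an accurate classifier depends on the inputs near its boundary. Let $\Sigma=\mathbb E[xx^\top]$, and let
$$\Sigma_\partial=\mathbb E\big[xx^\top\mid\hat\theta_{\rm std}^\top x=0\big],$$
where we condition by restricting the density of $P$ to the hyperplane. The *boundary X-regularized estimator* is
$$\hat\theta_\partial=\operatorname*{argmin}_\theta\big\{(\theta-\hat\theta_{\rm std})^\top\Sigma_\partial(\theta-\hat\theta_{\rm std}):\ \theta\text{ fits the data},\ (\theta-\hat\theta_{\rm std})^\top\Sigma\hat\theta_{\rm std}=0\big\}.\tag{5}$$
The last constraint fixes the scale of $\theta$.

**Theorem 4.** *There is a universal constant $C$ with the following property. Let $P$ have an even log-concave density on $\mathbb R^d$, let the data be correct for $\theta^\star$, and put $R_0=R(\hat\theta_{\rm std},\theta^\star)$. Then*
$$R(\hat\theta_\partial,\theta^\star)\le\big(\kappa_0+C\sqrt{R_0}\big)R_0,\qquad\kappa_0=\frac{1+\sqrt{3/2}}2<1.113.$$

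The bound does not depend on the dimension or on the number and location of the extra examples. The proof is in Appendix D.

## 5 RELATED WORK AND DISCUSSION

**Robustness and accuracy.** Earlier explanations of the tradeoff include perturbations that conflict with the labels (Tsipras et al., 2019) and limited model capacity (Nakkiran, 2019). Neither is present here. The closest work is Anonymous (2019) and Raghunathan et al. (2019, 2020), where particular estimators are hurt in finite samples and unlabeled data mitigates the harm. Our notion of safety is modeled on the X-regularization guarantee, and Proposition 1 is a direct analogue of it. Our lower bounds show that the analogue fails for every algorithm outside the cases listed in Theorem 1.

**Correct but adversarial examples.** Larsen et al. (2026) let an adversary mix correct examples into an i.i.d. sample, and show that known optimal learners lose their guarantees. Their learner cannot tell which examples were added. Ours knows this and also knows $P$, so the difficulty comes entirely from fitting the example within the model class.

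**Geometry.** In a normed space, a safe update is known as a best coapproximation (Papini & Singer, 1979), and Lemma 3 is a quantitative form of standard arguments about it. We rely on the projection theorems of Bohnenblust (1938), Kakutani (1939) and James (1947). The case $d=3$ parallels the existence of nonexpansive retractions in normed planes (Karlovitz, 1972).

The binary error $R$ is an instance of Busemann's integral construction for Hilbert's fourth problem (Busemann, 1976). For smooth positive densities, the last step of Appendix B.1 is closely related to Beltrami's theorem on Riemannian metrics with straight geodesics. We use the parallelogram law (Jordan & von Neumann, 1935) instead, which requires no smoothness. Eaton (1986) gives a characterization of spherical laws in a similar spirit, through conditional means.

**Scope.** Our lower bounds concern linear outputs. A nonlinear predictor can memorize finitely many extra points at no cost. The standard learner in Theorem 3 has an inductive bias suited to the prior, and we make no claim about a particular method such as maximum margin. The factors in Theorem 1 may be close to one, and we do not claim that $\kappa_0$ is optimal. We do not treat singular distributions, label noise or finite unlabeled samples.

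## A PRELIMINARIES

### A.1 Results that we cite

Below, $c$ and $C$ are positive constants that may change from line to line.

- **(F1)** If $N$ is a norm on a space of finite dimension at least three and $\lambda(N)=1$, then $N$ comes from an inner product (Kakutani, 1939; James, 1947).
- **(F2)** In dimension $m\ge2$, every norm satisfies $\lambda(N)\le2-2/m$ (Bohnenblust, 1938).
- **(F3)** An even finite measure $\mu$ on a unit sphere is determined by $u\mapsto\int|u^\top y|\,d\mu(y)$ (Schneider, 2014, Section 3.5).
- **(F4)** A real random variable $\xi$ with an even log-concave density satisfies $\frac43(\mathbb E|\xi|)^2\le\mathbb E\xi^2\le2(\mathbb E|\xi|)^2$. The upper bound is in Karlin et al. (1961). The lower bound holds because $|\xi|$ is a scale mixture of uniform variables.
- **(F5)** An isotropic log-concave density on $\mathbb R^3$ is at least $c$ on the centered ball of radius $c$, and at most $Ce^{-c\|x\|}$ everywhere, with universal constants (see Lovász & Vempala, 2007, Section 5).

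We also use Fubini's theorem in the following form. Under a smooth submersion, a Borel set is null exactly when it meets almost every fiber in a null set.

### A.2 Error near a decision boundary

For $w\in S$, write points of $S$ as $x=(y+sw)/\sqrt{1+s^2}$ with $y\in S_w$. The surface element is $(1+s^2)^{-d/2}ds\,dy$, so
$$p(x)\,dx=p(y+sw)\,ds\,dy.\tag{6}$$
Call $w$ *regular* if $p$ is integrable on $S_w$ and
$$\frac1\epsilon\int_{-\epsilon}^\epsilon\int_{S_w}|p(y+sw)-p(y)|\,dy\,ds\to0\qquad(\epsilon\to0).\tag{7}$$

**Lemma 1.** *Almost every $w$ is regular. If $p$ is continuous, every $w$ is regular.*

*Proof.* The second claim follows from uniform continuity. For the first, put $Tg(w)=\int_{S_w}|g|$. By rotation invariance,
$$\int_S\int_{S_w}h(w,x)\,dx\,dw=\int_S\int_{S_x}h(w,x)\,dw\,dx\qquad\text{for }h\ge0.$$
In particular $\|Tg\|_1=C\|g\|_1$. If $|x^\top w|\le\epsilon\le1/2$, then $S_x$ meets the ball $B(w,2\epsilon)$ in volume at least $c\epsilon^{d-2}$. The same identity therefore gives
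$$\frac1\epsilon\int_{|x^\top w|\le\epsilon}|g|\le\frac C{\epsilon^{d-1}}\int_{S\cap B(w,2\epsilon)}Tg\le C\,(MTg)(w),$$
where $M$ is the Hardy–Littlewood maximal operator on $S$.

Write $p=p_0+g$ with $p_0$ continuous and $\|g\|_1\le\delta$. The upper limit in (7) is at most $C(MTg+Tg)(w)$. By the weak $L^1$ bound for $M$, this exceeds a given $\tau>0$ on a set of measure at most $C\delta/\tau$. Let $\delta\to0$. ∎

Let $G\subseteq S$ be open, and suppose that its boundary meets $S_w$ in a null subset of $S_w$. Put
$$\Delta_G(\theta,\theta')=\int_G\mathbf 1\{(\theta^\top x)(\theta'^\top x)<0\}\,p(x)\,dx,\qquad N_{w,G}(u)=\int_{S_w\cap G}|u^\top y|\,p(y)\,dy.$$
If $\theta'$ is a nonzero nonnegative combination of $\theta$ and $\theta''$, it agrees with them wherever they agree. Hence
$$\Delta_G(\theta,\theta'')=\Delta_G(\theta,\theta')+\Delta_G(\theta',\theta'').\tag{8}$$

**Lemma 2.** *Let $w$ be regular, with $\int_{S_w\cap G}p>0$. Then $N_{w,G}$ is a norm on $w^\perp$, and:*

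*(a) Uniformly for bounded $u,v\in\mathbb R^d$, we have $\Delta_G(w+\epsilon u,w+\epsilon v)=\epsilon N_{w,G}(u-v)+o(\epsilon)$.*

*(b) For each $L$ there is $L'$ such that, for small $\epsilon$, every $\theta\neq0$ with $\Delta_G(w,\theta)\le L\epsilon$ is a positive multiple of some $w+\epsilon u$ with $u\perp w$ and $\|u\|\le L'$.*

*Proof.* A nonzero $u\perp w$ is orthogonal only to a null subset of $S_w$, so $N_{w,G}$ is a norm.

(a) For fixed $y$, the two classifiers disagree on an interval of $s$ inside $[-C\epsilon,C\epsilon]$, of length $\epsilon|(u-v)^\top y|+O(\epsilon^2)$. Replacing $p(y+sw)$ by $p(y)$ costs $o(\epsilon)$ by (7). Replacing $\mathbf 1_G(x)$ by $\mathbf 1_G(y)$ costs $o(\epsilon)$ by dominated convergence.

(b) Choose $L'$ so that $N_{w,G}(u)>L+1$ whenever $u\perp w$ and $\|u\|=L'$. Suppose that $\theta$ is not of the stated form. If it is a negative multiple of $w$, then $\Delta_G(w,\theta)=\int_Gp$, which is a positive constant by (a). Otherwise the cone generated by $w$ and $\theta$ contains some $w+\epsilon u$ with $u\perp w$ and $\|u\|=L'$. Then (8) and (a) give $\Delta_G(w,\theta)>L\epsilon$. ∎

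### A.3 Updates in a normed space

**Lemma 3.** *Let $(V,N)$ be a normed space of finite dimension at least two, let $\phi\ne0$ be a linear functional, and let $\kappa\ge1$.*

*(a) Suppose that $\phi(u)=1$, $\|I-u\phi\|\le\kappa$ and $\phi(b)<t$. Then $q=b+(t-\phi(b))u$ satisfies $N(q-z)\le\kappa N(b-z)$ whenever $\phi(z)\ge t$.*

*(b) Suppose that $\phi(b)=-1$, $\phi(q)\ge0$, and $N(q-z)\le\kappa N(b-z)$ for all $z\in\ker\phi$. Then $\lambda(N,\phi)\le\kappa$.*

*(c) For every $b$ and every nonempty closed convex set $\mathcal C$, some $q\in\mathcal C$ satisfies $N(q-z)\le\lambda(N)N(b-z)$ for all $z\in\mathcal C$.*

*(d) If $\kappa<\lambda(N,\phi)$ and $\phi(b)=-1$, there are $\gamma>0$, points $z_1,\dots,z_r\in\ker\phi$ and a probability vector $\pi$ such that*
$$\sum_i\pi_iN(q-z_i)\ge\kappa\sum_i\pi_iN(b-z_i)+\gamma\qquad\text{whenever }\phi(q)\ge0.$$
*The points can instead be chosen with $\phi(z_i)>0$.*

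*Proof.* (a) Let $y$ be the point of the segment $[b,z]$ with $\phi(y)=t$. Then $y-q=(I-u\phi)(y-b)$, so
$$N(q-z)\le\kappa N(y-b)+N(z-y)\le\kappa N(z-b).$$

(b) By convexity we may move $q$ toward $b$ until $\phi(q)=0$. Put $u=q-b$. Every $v$ with $\phi(v)=1$ equals $z-b$ for some $z\in\ker\phi$, and $(I-u\phi)v=z-q$. Homogeneity and continuity give $\|I-u\phi\|\le\kappa$.

(c) The set $\mathcal Q$ of points satisfying all the inequalities is compact and convex, and it contains $b$. If it missed $\mathcal C$, some functional $\psi$ would satisfy $\psi<t$ on $\mathcal Q$ and $\psi\ge t$ on $\mathcal C$. Part (a) would then give a point of $\mathcal Q$ with $\psi=t$, a contradiction.

(d) For $z\in\ker\phi$, let $g_z(q)=N(q-z)-\kappa N(b-z)$. By (b), the compact sets $\{\phi\ge0,\ g_z\le0\}$ have empty intersection, so finitely many of them do. The maximum of the corresponding $g_{z_i}$ is positive and coercive on $\{\phi\ge0\}$, hence at least some $\gamma>0$. The minimax theorem for finitely many convex functions gives $\pi$. Moving the $z_i$ slightly changes both sides by a small amount uniformly in $q$, which proves the last claim. ∎

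### A.4 From norms to lower bounds

A *local model* consists of a normed space $(V,N)$, a functional $\phi$, an example, and classifiers $\theta_\epsilon(u)$ for $u\in V$. We require the following as $\epsilon\to0$.

1. Uniformly on bounded sets, $R(\theta_\epsilon(u),\theta_\epsilon(v))=\epsilon N(u-v)+o(\epsilon)$.
2. For bounded $u$, the example is correct for $\theta_\epsilon(u)$ if $\phi(u)>0$, and $\theta_\epsilon(u)$ fits it only if $\phi(u)\ge0$.
3. For each $L$ there is $L'$ such that every classifier with $R(\theta,\theta_\epsilon(0))\le L\epsilon$ equals some $\theta_\epsilon(u)$ with $N(u)\le L'$.

**Lemma 4.** *Given a local model and $1\le\kappa<\lambda(N,\phi)$, take $b,z_i,\pi$ from either version of Lemma 3(d). Put $\theta^0=\theta_\epsilon(b)$ and $\theta^i=\theta_\epsilon(z_i)$. For all small $\epsilon$, every classifier $\theta$ that fits the example satisfies*
$$\sum_i\pi_iR(\theta,\theta^i)\ge\kappa\sum_i\pi_iR(\theta^0,\theta^i)+\gamma\epsilon/2.\tag{9}$$
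*Consequently $\kappa_K(P)\ge\lambda(N,\phi)$.*

*Proof.* Fix a large $L$. If $R(\theta,\theta_\epsilon(0))>L\epsilon$, then (9) follows from the triangle inequality and property 1. Otherwise $\theta=\theta_\epsilon(q)$ with $q$ bounded and $\phi(q)\ge0$, and (9) follows from property 1 and Lemma 3(d).

For the consequence, use the version with $\phi(z_i)>0$. Give a rule the classifier $\theta^0$ and the single example, which is correct for every $\theta^i$ with $i\ge1$. For small $\epsilon$, all the errors $R(\theta^0,\theta^i)$ lie below any given level. Averaging (9) over the rule's randomness contradicts (1). ∎

## B PROOF OF THEOREM 1

Proposition 1 handles angularly elliptical inputs, and Section B.3 handles $K=2$, $d=3$. For the remaining cases we construct local models with $\lambda(N,\phi)>1$.

### B.1 Two classes in dimension at least four

Let $w$ be regular with $\int_{S_w}p>0$, and let $a\in w^\perp$ be nonzero. Lemma 2 with $G=S$ gives a local model with
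$$V=w^\perp,\quad N=N_w,\quad\theta_\epsilon(u)=w+\epsilon u,\quad\phi(u)=a^\top u,\tag{10}$$
and example $(a,+1)$. Suppose that $\lambda(N_w)=1$ for every such $w$. We must show that $P$ is angularly elliptical.

**The density on one hyperplane.** Since $d-1\ge3$, (F1) shows that $N_w$ is Euclidean. For an invertible map $A$ of $w^\perp$, polar coordinates give
$$\int_{S_w}|u^\top y|\,\|Ay\|^{-d}dy=c\int_{w^\perp}|u^\top y|\,e^{-\|Ay\|^2}dy=c'\,\frac{\|A^{-\top}u\|}{|\det A|}.$$
Every Euclidean norm arises in this way. Put $\bar p(x)=(p(x)+p(-x))/2$. By (F3), there is an $A$ with $\bar p(y)=\|Ay\|^{-d}$ almost everywhere on $S_w$.

Let $Q=\bar p^{-2/d}$. This function is even, is homogeneous of degree two, and takes values in $(0,\infty]$. By Lemma 1, on almost every hyperplane it is either almost everywhere a quadratic form or almost everywhere infinite.

**Joining the hyperplanes.** Consider the manifold of triples $(w,x,y)$ with $w\in S$ and independent $x,y\in w^\perp$. Its projections to $w$ and to the independent pairs $(x,y)$ are surjective submersions. So for almost every pair $(x,y)$, either $Q(x)=Q(y)=\infty$, or
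$$Q(x+y)+Q(x-y)=2Q(x)+2Q(y)<\infty.\tag{11}$$
The set $\{Q<\infty\}$ has positive measure, so this dichotomy forces it to have full measure.

Choose a bounded symmetric set $E$ of positive measure on which $Q\le L$. By (11), $Q\le4L$ almost everywhere on $\{\mathbf 1_E*\mathbf 1_E>0\}$, which is a neighborhood of zero. By homogeneity, $Q$ is locally integrable. Integrating (11) against a smooth compactly supported $\psi(x)$ of integral one gives
$$2Q(y)=\int Q(x)\big[\psi(x-y)+\psi(x+y)-2\psi(x)\big]dx\qquad\text{for almost every }y.$$
Thus $Q$ agrees almost everywhere with a smooth function that is homogeneous of degree two. By Taylor expansion at zero, this function is a quadratic form.

The form is nonnegative. If it vanished at some $v\in S$, then $\bar p(x)\ge c\|x-v\|^{-d}$ almost everywhere near $v$, which is not integrable on $S$. So the form is positive definite, and (2) holds.

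### B.2 Three or more classes

First let $K=3$. Describe a classifier by the differences
$$\nu_1=\theta_2-\theta_3,\qquad\nu_2=\theta_3-\theta_1,\qquad\nu_3=\theta_1-\theta_2,$$
which sum to zero. Suppose that they span a plane $E$. Let $G_k\subset S$ be the set where class $k$ has strictly the lowest score. The boundary between the other two classes is
$$F_k=G_k\cap\nu_k^\perp=\{y\in S:\ \nu_k^\top y=0,\ \nu_{k+1}^\top y>0\},$$
with indices taken modulo three.

**Choosing the base classifier.** Consider the manifold of tuples $(\nu,y_1,y_2,y_3)$ with $y_k\in F_k$ and with the $y_k$ linearly independent. The three equations $\nu_k^\top y_k=0$ have independent differentials in $\nu$ alone, and also in $(y_1,y_2,y_3)$ alone. So both projections are submersions.

Every independent triple occurs: let $\nu_1$ take the values $(0,-1,1)$ on it, and let $\nu_2$ take the values $(1,0,-1)$. Hence the tuples with all $p(y_k)>0$ have positive measure. It follows that, for a set of $\nu$ of positive measure, $\int_{F_k}p>0$ for all $k$. By Lemma 1, we can fix such a $\nu$ whose three directions are regular.

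**The local model.** On $\tilde V=\{(u_1,u_2,u_3):\sum_ku_k=0\}$, define
$$N(u)=\sum_kN_k(u_k),\qquad N_k(v)=\frac1{\|\nu_k\|}\int_{F_k}|v^\top y|\,p(y)\,dy.$$
The kernel of $N_k$ is $\mathbb R\nu_k$, so the kernel of $N$ is $\mathbb R\nu$. Let $V$ be a complement of $\mathbb R\nu$ in $\tilde V$, and put $\theta_\epsilon(u)=\nu+\epsilon u$. For $a\in F_3$, use the example $a$ with label $1$ and the functional $\phi_a(u)=a^\top u_3$. Property 2 is immediate.

For property 1, let $J_\epsilon=\{x\in S:\max_k|\nu_k^\top x|\le C\epsilon\}$. By (7), its probability is at most
$$o(\epsilon)+C\epsilon\int_{S\cap\nu_1^\perp}\mathbf 1\{|\nu_2^\top y|\le C\epsilon\}\,p(y)\,dy=o(\epsilon).$$
On $G_k\setminus J_\epsilon$, neither perturbed classifier predicts $k$, and each decides by the sign of its $k$th difference. Summing Lemma 2(a) over $k$ gives property 1.

For property 3, suppose that $R(\nu',\nu)\le L\epsilon$. If $\nu'_k$ and $\nu_k$ have opposite signs at a point of $G_k$, the predictions differ there. By Lemma 2(b), $\nu'_k=t_k(\nu_k+O(\epsilon))$ with $t_k>0$. Scale $\nu'$ so that $\max_kt_k=1$. Then $\sum_kt_k\nu_k=O(\epsilon)$, which forces $t_k=1+O(\epsilon)$ for all $k$. A further scaling by $1+O(\epsilon)$ gives $\nu'=\nu+\epsilon u$ with $u\in V$ bounded.

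**Some constraint admits no projection of norm one.** Suppose that $\lambda(N,\phi_a)=1$. Both $N$ and $\phi_a$ ignore multiples of $\nu$, so we may work in $\tilde V$. There is a $u$ with $a^\top u_3=1$ such that $N(z)\le N(z+tu)$ for all $z\in\ker\phi_a$ and all $t\in\mathbb R$.

At $v\notin\mathbb R\nu_k$, the derivative of $N_k$ in the direction $h$ is
$$D_k(v;h)=\frac1{\|\nu_k\|}\int_{F_k}\operatorname{sign}(v^\top y)\,(h^\top y)\,p(y)\,dy.$$
As a function of $v$, this is continuous, odd and invariant under positive scaling. It depends on both arguments only modulo $\nu_k$, and $D_k(v;v)=N_k(v)>0$. Differentiating at $t=0$ gives
$$\sum_kD_k(z_k;u_k)=0\qquad\text{if }z\in\tilde V,\ a^\top z_3=0,\text{ and }z_k\notin\mathbb R\nu_k\text{ for all }k.\tag{12}$$

Any $z_1\notin E$ can be completed to such a triple by choosing a small $z_3\in a^\perp\setminus\mathbb R\nu_3$. Adding $t(\nu_2,-\nu_2,0)$ to the triple changes only the first term of (12). So $D_1(z_1+t\nu_2;u_1)$ is constant in $t$. Its limits as $t\to\pm\infty$ are $\pm D_1(\nu_2;u_1)$, so the constant is zero.

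Since $d\ge3$, the complement of $E$ is dense, and $D_1(v;u_1)=0$ for all $v\notin\mathbb R\nu_1$. This forces $u_1\in\mathbb R\nu_1$, as otherwise we could take $v=u_1$. The same argument with $t(-\nu_1,\nu_1,0)$ gives $u_2\in\mathbb R\nu_2$. Hence $u_3\in E$, and modulo $\nu_3$ it is a nonzero multiple of $\nu_1$. Equation (12) becomes
$$D_3(z_3;\nu_1)=0\qquad\text{for all }z_3\in a^\perp\setminus\mathbb R\nu_3.$$

Suppose that this held for every $a\in F_3$. Each $z_3\notin E$ is orthogonal to some $a\in F_3$, because $\nu_1,\nu_3,z_3$ are independent. Letting $z_3\to\nu_1$ would give $N_3(\nu_1)=0$, a contradiction. So $\lambda(N,\phi_a)>1$ for some $a$, and Lemma 4 applies.

**More classes.** For $K>3$, append to each classifier $\theta^i$ in Lemma 4 distinct strict convex combinations of its three weight vectors. Its predictions are unchanged almost surely, and the example stays correct for the targets. Given any $K$-class classifier that fits the example, delete its last $K-3$ classes. The result still fits the example and has no larger error against these targets. Thus (9) holds for $K$ classes too.

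### B.3 Two classes in dimension three

We construct a rule with factor $1$ at level $1/4$. Normalize classifiers to lie in $S$. Let $Z$ be the open set of targets $z$ for which the data are correct and $R(\hat\theta_{\rm std},z)<1/4$. We may assume that $Z$ is nonempty. The set
$$\mathcal Q=\{q\in S:\ R(q,z)\le R(\hat\theta_{\rm std},z)\text{ for all }z\in Z\}$$
is compact and nonempty. We need a point of $\mathcal Q$ that fits the data.

**Repairing one example.** Suppose that $q\in\mathcal Q$ has $a^\top q<0$, where $a=yx$ for an example $(x,y)$. For $z\in Z$, let $c_z$ be the point where the shorter arc from $q$ to $z$ meets the great circle $S\cap a^\perp$. On this circle, $R$ is arc length for a non-atomic measure that gives each half circle mass one.

Consider the closed balls in the circle with centers $c_z$ and radii $R(q,c_z)<1/4$. They intersect pairwise, by the triangle inequality. They all lie within distance $3/4$ of any one center, so they miss its antipode. Helly's theorem for intervals gives a common point $q'$. By (8),
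$$R(q',z)\le R(q',c_z)+R(c_z,z)\le R(q,z)\qquad\text{for all }z\in Z.\tag{13}$$

**Repairing all examples.** Assume first that $p>0$. Fix $z_0\in Z$, and let $q$ minimize $R(\cdot,z_0)$ over $\mathcal Q$. Suppose that $q$ violates an example, and take $q'\in\mathcal Q$ as above. Choose $z\in Z$ strictly between $z_0$ and $q$. Then
$$R(q',z_0)\le R(q',z)+R(z,z_0)\le R(q,z)+R(z,z_0)=R(q,z_0).$$
By minimality, equality holds throughout. Since $p>0$, the open set where $q'$ and $z_0$ agree with each other and disagree with $z$ must be empty. By Farkas' lemma, $z$ lies on the arc from $z_0$ to $q'$. So $q$ and $q'$ lie in the same direction from $z_0$ and at the same distance. This gives $q=q'$, contradicting $a^\top q<0=a^\top q'$.

For general $p$, mix it with the uniform density with weight $\delta$, and take a limit point of the outputs as $\delta\to0$. Fitting is a closed condition, and the errors converge uniformly to the continuous function $R$. The limit therefore fits the data and lies in $\mathcal Q$. This completes the proof of Theorem 1. ∎

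### B.4 Proof of Corollary 1

Apply Theorem 1 to $x=(1,z)$, with $d=k+1\ge4$. The density of $z$ is $p(1,z)$, and $p(-1,-z)=0$. So (2) holds exactly when this density is proportional to
$$\big(1+(z-\mu)^\top A(z-\mu)\big)^{-(k+1)/2}$$
for some $\mu$ and some positive definite $A$. This is the multivariate Cauchy family. ∎

## C PROOFS OF THE QUANTITATIVE RESULTS

### C.1 Proof of Theorem 2

Binary errors and the norms $N_w$ depend only on $\bar p$, so assume that $p=\bar p$. Every $w$ is regular. Lemma 4 applied to (10) gives $\kappa_2(P)\ge\sup_w\lambda(N_w)$.

For the upper bound, normalize $\hat\theta_{\rm std}=w\in S$ and let
$$\mathcal C=\{u\in w^\perp:\ w+u\text{ fits the data}\}.$$
This set is closed and convex. If it is empty, return any fitting classifier. Otherwise return $w+q$, where $q$ comes from Lemma 3(c) with $N=N_w$ and $b=0$.

Let $R_0=R(w,\theta^\star)$. Since $p$ is bounded below, errors are at least a constant times angles. For small $R_0$, we can therefore write $\theta^\star=w+z$ with $z\in\mathcal C$ and $\|z\|\le CR_0$. The norms $N_w$ are uniformly equivalent to the Euclidean norm, so $\|q\|\le CR_0$ too. By (6), positivity and uniform continuity,
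$$R(w+u,w+v)=(1+o(1))N_w(u-v)$$
as $u,v\to0$ in $w^\perp$, uniformly in $w$. The new error is thus at most $(1+o(1))\lambda(N_w)R_0$, which proves the formula.

Put $m=d-1$. By (F2), $\kappa_2(P)\le2-2/m$. Conversely, if $u\in\mathbb R^m$ satisfies $\sum_iu_i=1$, then
$$\frac1m\sum_j\|e_j-u\|_1\ge\frac1m\sum_j\Big(1-u_j+\sum_{i\ne j}u_i\Big)=2-\frac2m.$$
So $\lambda(\ell_1^m)\ge2-2/m$. Choose even, continuous, positive densities whose restrictions to $S_{e_1}$ concentrate equally near $\pm e_2,\dots,\pm e_d$. After scaling, $N_{e_1}$ converges to the $\ell_1$ norm uniformly on the unit sphere. Hence $\lambda(N_{e_1})\to2-2/m$. ∎

### C.2 Proof of Corollary 2

Let $g$ be the density of a coordinate, and let $x'=(x_2,\dots,x_d)$. Take for $p$ the radial integral of the product density. Polar coordinates and dominated convergence give
$$\int_{S_{e_1}}|p(y+se_1)-p(y)|\,dy\le\mathbb E\big[\|x'\|\,\big|g(s\|x'\|)-g(0)\big|\big]\to0\qquad(s\to0).$$
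So $e_1$ is regular, and $N_{e_1}(u)=g(0)\,\mathbb E|u^\top x'|$.

Restricting a norm to a subspace cannot increase $\lambda$. To see this, apply Lemma 3(c) to a hyperplane of the subspace, and then apply Lemma 3(b) inside the subspace. Thus $\kappa_2(P)\ge\lambda(N')$, where $N'$ is the restriction of $N_{e_1}$ to three coordinates.

The norm $N'$ does not depend on $d$, and it is invariant under permutations and sign changes. If it were Euclidean, it would be a multiple of the standard norm, which the hypothesis excludes. By (F1), $\lambda(N')>1$. ∎

### C.3 Proof of Theorem 3

Appendix B gives (9) with some factor $\kappa_1>1$. Take $\epsilon=\tau/n$ for a small constant $\tau$, and put prior mass $\pi_i$ on $\theta^i$. Let
$$\rho=\sum_i\pi_iR(\theta^0,\theta^i).$$
Then $c\epsilon\le\rho\le C\epsilon$, and the set where $\theta^0,\dots,\theta^r$ do not all agree has probability at most $C\epsilon$. The constants do not depend on $\tau$.

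With probability at least $1-C\tau$, no training input falls in this set. On that event, the labeled sample is independent of the target.

The standard learner returns the first of $\theta^0,\dots,\theta^r$ that fits the sample. It returns $\theta^0$ on the event, and its error is always at most $C\epsilon$. Hence
$$(1-C\tau)\rho\le\rho_n\le(1+C\tau)\rho.$$
By (9), every learner in (b) has expected error at least $(1-C\tau)\kappa_1\rho$. Fix $\kappa\in(1,\kappa_1)$ and choose $\tau$ small enough.

For the invariance statement, use (10) with the points $z_i\in\ker\phi$ from Lemma 3(d). The targets are then orthogonal to $a$, so they are invariant along $a$. Every invariant linear classifier is also orthogonal to $a$. It therefore fits $(a,+1)$ and satisfies (9). ∎

## D PROOF OF THEOREM 4

The estimator (5) commutes with invertible linear changes of coordinates. We may thus assume that $\Sigma=I$ and that $\hat\theta_{\rm std}=w$ is a unit vector. All constants in this section are universal. Let $g$ be the density of $P$. For $v\in w^\perp$, put
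$$N(v)=\int_{w^\perp}|v^\top y|\,g(y)\,dy,\qquad\|v\|_\partial^2=v^\top\Sigma_\partial v.$$

**The update in the norm $N$.** The restriction of $g$ to $w^\perp$ is even and log-concave, and so are its one-dimensional marginals. By (F4), the ratio $N(v)/\|v\|_\partial$ varies by a factor of at most $\sqrt{3/2}$. Every $\partial$-orthogonal reflection therefore has $N$-norm at most $\sqrt{3/2}$. An orthogonal projection is the average of the identity and a reflection, so its $N$-norm is at most $\kappa_0$.

Define $\mathcal C$ as in Appendix C.1, and suppose that it is nonempty. Then $\hat\theta_\partial=w+q$, where $q$ is the point of $\mathcal C$ with least $\partial$-norm. If $q\ne0$, the functional $\phi(z)=\langle q,z\rangle_\partial/\|q\|_\partial^2$ is at least $1$ on $\mathcal C$. Lemma 3(a) with $b=0$, $u=q$ and $t=1$ gives
$$N(q-z)\le\kappa_0N(z)\qquad\text{for all }z\in\mathcal C.\tag{14}$$
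This is also true when $q=0$.

**Comparing $N$ with the error.** Let $u,v\in w^\perp$ have length at most a small $\delta$. Let $h(s,y)$ be the joint density of $s=w^\top x$ and the projection $y$ of $x$ onto a plane in $w^\perp$ containing $u$ and $v$. This is an isotropic log-concave density on $\mathbb R^3$, and
$$R(w+u,w+v)=\int_{\mathbb R^2}\Big|\int_{-u^\top y}^{-v^\top y}h(s,y)\,ds\Big|\,dy,\qquad N(u-v)=\int_{\mathbb R^2}|(u-v)^\top y|\,h(0,y)\,dy.$$
By (F5), $N$ is within constant factors of the Euclidean norm.

Take $c$ and $C$ from (F5), and put $t=\sqrt\delta/c$. For $\|y\|\le\delta^{-1/2}$, the inner integral involves only $|s|\le ct$. Write
$$(s,y)=(1-t)\Big(0,\frac y{1-t}\Big)+t\Big(\frac st,0\Big),\qquad\big(0,(1-t)y\big)=(1-t)(s,y)+t\Big(-\frac{(1-t)s}t,0\Big).$$
Log-concavity and (F5) give
$$(c/C)^t\,h\Big(0,\frac y{1-t}\Big)\le h(s,y)\le(C/c)^t\,h\big(0,(1-t)y\big).$$
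Replacing $h(0,y)$ by $h(0,\beta y)$ multiplies the integral for $N$ by $\beta^{-3}$. By (F5), the region $\|y\|>\delta^{-1/2}$ contributes $O(\sqrt\delta\,\|u-v\|)$ to each of these integrals. Therefore
$$R(w+u,w+v)=\big(1+O(\sqrt\delta)\big)N(u-v).\tag{15}$$

**Conclusion.** If $R_0$ exceeds a small universal constant, the theorem holds by enlarging $C$. Otherwise, the lower bound in (F5) shows that the angle between $w$ and $\theta^\star$ is at most $CR_0$. So we can write $\theta^\star=w+z$ with $z\in\mathcal C$ and $\|z\|\le CR_0$. By (14), $\|q\|\le CR_0$. Applying (15) twice, with $\delta=CR_0$, gives
$$R(\hat\theta_\partial,\theta^\star)\le\big(1+C\sqrt{R_0}\big)N(q-z)\le\big(1+C\sqrt{R_0}\big)\kappa_0N(z)\le\big(\kappa_0+C\sqrt{R_0}\big)R_0.\qquad∎$$
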